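\documentclass[preprint]{elsarticle}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{enumerate}
\usepackage[margin=1.00in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand\conj[1]{\overline{#1}}
\newcommand\abs[1]{\left|#1\right|}
\newcommand\norm[1]{\left\Vert#1\right\Vert}
\newcommand\dia[1]{\operatorname{d}\left(#1\right)}
\newcommand\aff[1]{\operatorname{aff}\left(#1\right)}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\begin{frontmatter}
\title{A Short Proof of Facet Inheritance for Diameter Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The diameter polytope arises when one asks for two optimal solutions of a binary program that are as far apart as possible.
Cameron, Charmot, and Pulaj proved that it inherits every facet of the polytope of the given program, provided that each feasible solution is disjoint from some feasible solution.
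In this article, we prove their theorem by a single application of the rank--nullity theorem, and we show that the disjointness hypothesis can be dropped.
The same count gives the dimension of the diameter polytope and their other families of facets, under conditions that are necessary as well as sufficient.
Finally, we recover their polyhedral results on the linear ordering problem, including the lifting theorem, and on the symmetric traveling salesman problem.
\end{abstract}

\begin{keyword}
\texttt{diameter polytope, facet, linear ordering problem, traveling salesman problem}
\MSC[2010] 52B05 \sep 52B12 \sep 90C09 \sep 90C27 \sep 90C57
\end{keyword}

\end{frontmatter}

\section{Introduction}
A decision maker is often better served by several very different optimal solutions than by a single one; see the survey~\cite{Engelhardt2026}.
Since the optima can be too numerous to list, Cameron, Charmot, and Pulaj~\cite{Cameron2020} introduced a binary program that finds two of them at maximum distance.
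The convex hull of its feasible solutions is the diameter polytope.
Their main result~\cite[Theorem 2.11]{Cameron2020} is that, under a disjointness hypothesis, every facet of the polytope of the given program yields two facets of the diameter polytope.
It is accompanied by a formula for the dimension and by further families of facets~\cite[Corollaries 2.8 and 2.9, Theorems 2.12 and 2.13]{Cameron2020}.

In this article, we derive all of these statements from one short lemma, without the disjointness hypothesis.
The idea is to hold one of the two solutions at a fixed point and let the other vary: the resulting pairs already span a face of the required dimension.
We obtain the dimension in Section~\ref{subsec:dim} and the facets in Section~\ref{subsec:facets}, using only elementary linear algebra.
We then turn to the linear ordering problem (Section~\ref{sec:lop}) and the symmetric traveling salesman problem (Section~\ref{sec:tsp}).

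We first compare our argument with earlier work.
The only previous proofs that we know of are those in~\cite{Cameron2020}; the sequel~\cite{Cameron2021} applies a related program to ranking data and does not study the diameter polytope.
These proofs use the indirect method of~\cite{Grotschel1985:3}.
For each family of facets, they take an arbitrary valid inequality that is tight on the face, derive relations among its coefficients by exchanging the two solutions, and then find multipliers with respect to a minimal equation system.
Our proof needs no unknown inequality, exchange argument, or multipliers, and the families share one dimension count.
The hypothesis disappears because we free the auxiliary variables one at a time, whereas~\cite{Cameron2020} frees all of them at once with a disjoint pair.

The ingredients are not new.
The step of changing a single auxiliary variable is taken from~\cite{Cameron2020}.
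Comparing the dimension of a face with that of its projection is standard; see~\cite{Balas1998} for a systematic treatment.
The inequalities in Theorem~\ref{thm:zfacets}(b) and (c) belong to the usual linearization of a product~\cite{Fortet1960,McCormick1976}.
They define facets of the Boolean quadric polytope~\cite{Padberg1989}, and their analogues under multiple-choice constraints are treated in~\cite[Theorem 3.2]{Barmann2020} by listing affinely independent points, starting from the origin.
Our fixed point plays the role of that origin for an arbitrary feasible set.

\section{The Diameter Polytope of a Binary Program}\label{sec:bp}
Let $\textrm{BP}$ be the binary program that maximizes $c^{T}x$ over
\[
X := \left\{x\in\{0,1\}^{n}\colon Ax\leq b\right\},
\]
and assume throughout that $X$ is non-empty.
We write $[n]:=\{1,\ldots,n\}$, $e$ for the all ones vector, and $e_{j}$ for the $j$th unit vector.
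The \emph{optimal diameter} $\dia{\textrm{BP}}$ is the maximum of $\norm{x^{*}-y^{*}}^{2}$ over optimal solutions $x^{*},y^{*}$, in the Euclidean norm.
For $\epsilon>0$, the program $\conj{\textrm{BPD}}$ of~\cite{Cameron2020} maximizes $c^{T}(x+y)-\epsilon e^{T}z$ over
\[
V := \left\{(x,y,z)\in X\times X\times\{0,1\}^{n}\colon x+y-z\leq e\right\},
\]
and the program $\textrm{BPD}$ has the additional constraint $x+y+z\geq e$.
These programs are motivated by the following result~\cite[Theorem 2.3]{Cameron2020}.
We will not use it, but we include a condensed form of its proof for completeness.

\begin{proposition}\label{prop:obj}
For sufficiently small $\epsilon>0$, every optimal solution $(x,y,z)$ of $\conj{\textrm{BPD}}$ or $\textrm{BPD}$ satisfies $\dia{\textrm{BP}}\leq n-e^{T}z$, with equality in the case of $\textrm{BPD}$.
\end{proposition}
\begin{proof}
Choose $\epsilon$ so that every non-optimal point of $X$ misses the optimal value by more than $n\epsilon$.
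Let $x^{*},y^{*}$ attain $\dia{\textrm{BP}}$.
Then, $(x^{*},y^{*},e-\abs{x^{*}-y^{*}})$ is feasible for both programs, where $\abs{\cdot}$ is taken entrywise.
Comparing objective values shows that $x$ and $y$ are optimal for $\textrm{BP}$ and that $e^{T}z\leq n-\dia{\textrm{BP}}$.
The constraints of $\textrm{BPD}$ force $z\geq e-\abs{x-y}$, which gives the reverse inequality.
\end{proof}

The polytope of $\textrm{BP}$ and its \emph{diameter polytope} are, respectively,
\[
P := \conv X\quad\text{and}\quad Q := \conv V.
\]
Note that $(x,y,e)\in V$ for all $x,y\in X$.
Define
\[
J := \left\{j\in[n]\colon y_{j}=0~\text{for some}~y\in X\right\}.
\]
If $j\notin J$, then $x_{j}=y_{j}=z_{j}=1$ on all of $V$.
The dimension results of~\cite{Cameron2020} assume that $x+y\leq e$ for some $x,y\in X$, and the facet results assume that every $x\in X$ has such a partner $y$.
Either hypothesis implies $J=[n]$; we assume neither.

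\subsection{The Dimension of the Diameter Polytope}\label{subsec:dim}
For a non-empty set $S$ of vectors, let $L(S)$ be the linear span of the differences of points of $S$.
The \emph{dimension} of $S$, and of its convex and affine hulls, is $\dim L(S)$.
Any linear map $\varphi$ sends $L(S)$ onto $L(\varphi(S))$, so the rank--nullity theorem reads
\begin{equation}\label{eq:rank}
\dim S = \dim\varphi(S) + \dim\left(L(S)\cap\ker\varphi\right).
\end{equation}
The following lemma applies~\eqref{eq:rank} to the projection $\pi(x,y,z):=(x,y)$.

\begin{lemma}\label{lem:count}
Let $S$ be the set of points of $V$ that satisfy a given linear equation, and let $k$ be the number of $j\in J$ such that $z_{j}$ does not appear in that equation.
Suppose that $u\in Y\subseteq X$ and that $\pi(S)$ contains $Y\times\{u\}$ and $\{u\}\times X$.
Then,
\[
\dim S\geq\dim Y+\dim P+k.
\]
\end{lemma}
\begin{proof}
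The space $L(\pi(S))$ contains $L(Y)\times\{0\}$ and $\{0\}\times L(X)$, so $\dim\pi(S)\geq\dim Y+\dim P$.
Now, let $j$ be one of the $k$ indices.
Choose $y\in X$ with $y_{j}=0$, and then $z$ with $(u,y,z)\in S$.
Replacing $z_{j}$ by $1-z_{j}$ keeps this point in $V$, since $u_{j}+y_{j}\leq 1$, and does not affect the equation.
Hence, $(0,0,e_{j})\in L(S)\cap\ker\pi$ for each of the $k$ indices, and~\eqref{eq:rank} gives the bound.
\end{proof}

The trivial equation yields the affine hull of the diameter polytope.

\begin{theorem}\label{thm:dim}
The diameter polytope satisfies $\dim Q=2\dim P+\abs{J}$ and
\begin{equation}\label{eq:aff}
\aff{Q} = \aff{P}\times\aff{P}\times\left\{z\in\mathbb{R}^{n}\colon z_{j}=1~\text{for all}~j\notin J\right\}.
\end{equation}
\end{theorem}
\begin{proof}
The right side of~\eqref{eq:aff} is an affine space of dimension $2\dim P+\abs{J}$ that contains $V$.
Lemma~\ref{lem:count}, with the equation $0=0$, $Y=X$, and any $u\in X$, shows that $V$ has at least this dimension.
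\end{proof}

When $J=[n]$, we get $\aff{Q}=\aff{P}\times\aff{P}\times\mathbb{R}^{n}$.
Thus, the equations of $Q$ are exactly the sums of an equation of $P$ in $x$ and an equation of $P$ in $y$, which is the content of~\cite[Theorem 2.7, Corollaries 2.8 and 2.9]{Cameron2020}.

\subsection{Facets of the Diameter Polytope}\label{subsec:facets}
A valid inequality for $Q$ defines the face $\conv S$, where $S$ is the set of points of $V$ at which it is tight.
This face is a \emph{facet} if it is non-empty and has dimension $\dim Q-1$.
If the inequality is strict at some point of $V$, then $\dim S<\dim Q$.
In that case, by Theorem~\ref{thm:dim}, we have a facet as soon as Lemma~\ref{lem:count} gives
\begin{equation}\label{eq:goal}
\dim S\geq 2\dim P+\abs{J}-1.
\end{equation}
We can now prove the main theorem, which is~\cite[Theorem 2.11]{Cameron2020} without its hypothesis.

\begin{theorem}\label{thm:inherit}
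If $a^{T}x\leq a_{0}$ defines a facet of $P$, then $a^{T}x\leq a_{0}$ and $a^{T}y\leq a_{0}$ define facets of $Q$.
\end{theorem}
\begin{proof}
By symmetry, it suffices to treat the first inequality, which is clearly valid for $Q$.
The set $Y:=\{x\in X\colon a^{T}x=a_{0}\}$ is a non-empty proper subset of $X$ of dimension $\dim P-1$.
For $x,y\in X$, the inequality is tight at $(x,y,e)$ if $x\in Y$ and strict otherwise.
Hence, Lemma~\ref{lem:count} applies with any $u\in Y$ and $k=\abs{J}$, and it gives~\eqref{eq:goal}.
\end{proof}

For the remaining facets, the one dimension is lost in $k$ rather than in $Y$.

\begin{theorem}\label{thm:zfacets}
Let $i\in J$.
Then, the following inequalities define facets of $Q$:
\begin{enumerate}[(a)]
\item $z_{i}\leq 1$,
\item $z_{i}\geq 0$,
\item $x_{i}+y_{i}-z_{i}\leq 1$, provided that some point of $X$ has $i$th entry $1$.
\end{enumerate}
\end{theorem}
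\begin{proof}
Let $v\in X$ satisfy $v_{i}=0$.
All three inequalities are valid, (a) is strict at $(v,v,v)$, and (b) and (c) are strict at $(v,v,e)$.
In each case $k=\abs{J}-1$, so~\eqref{eq:goal} follows once Lemma~\ref{lem:count} applies with $Y=X$.

For (a), any $u\in X$ will do, since every point $(x,y,e)$ is tight.
For the other two, complete a pair $x,y\in X$ to a point of $V$ by setting $z_{j}:=x_{j}y_{j}$ for all $j$.
At this point, the slack of (b) is $x_{i}y_{i}$ and the slack of (c) is $(1-x_{i})(1-y_{i})$.
Choose $u\in X$ with $u_{i}=0$ for (b) and with $u_{i}=1$ for (c).
Then, the slack vanishes whenever $x=u$ or $y=u$, as the lemma requires.
\end{proof}

Theorem~\ref{thm:zfacets} contains~\cite[Theorems 2.12 and 2.13]{Cameron2020}, where the proviso in (c) is assumed just before Theorem 2.13.
Moreover, its conditions are necessary.
If $i\notin J$, then (a) and (c) are tight on all of $V$ and (b) is never tight.
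If the $i$th entry vanishes on all of $X$, then (c) is never tight.

\section{The Diameter Polytope of the LOP}\label{sec:lop}
Let $n\geq 2$.
The feasible solutions of the \emph{linear ordering problem} are the linear orders of $[n]$, encoded as vectors $x\in\{0,1\}^{n(n-1)}$ with $x_{ij}=1$ if and only if $i$ precedes $j$.
Their convex hull $P^{n}_{\textrm{LO}}$ has dimension $\binom{n}{2}$ by~\cite[Theorem 2.5]{Grotschel1985:2}.
We write $V^{n}$ and $Q^{n}_{\textrm{LO}}$ for the corresponding $V$ and $Q$.
Every variable is zero in some order, so Theorems~\ref{thm:dim}--\ref{thm:zfacets} give the following result of~\cite{Cameron2020}.

\begin{proposition}\label{prop:lop}
The polytope $Q^{n}_{\textrm{LO}}$ has dimension $2n(n-1)$.
Each facet inequality of $P^{n}_{\textrm{LO}}$, written in $x$ or in $y$, defines a facet of $Q^{n}_{\textrm{LO}}$.
So do $z_{ij}\leq 1$, $z_{ij}\geq 0$, and $x_{ij}+y_{ij}-z_{ij}\leq 1$, for all distinct $i,j\in[n]$.
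\end{proposition}

The lifting theorem~\cite[Theorem 3.5]{Cameron2020} also follows from~\eqref{eq:rank}.
As in the original proof, we insert the new element into the two orders, but there is no need to assemble a non-singular block matrix.

\begin{theorem}\label{thm:lift}
If an inequality defines a facet of $Q^{n}_{\textrm{LO}}$, then the same inequality, with zero coefficients on the new variables, defines a facet of $Q^{n+1}_{\textrm{LO}}$.
\end{theorem}
\begin{proof}
Let $\rho$ be the projection that deletes all variables involving $n+1$.
A point of $V^{n}$ extends to a point of $V^{n+1}$ if we insert $n+1$ anywhere in each of its two orders and set the new entries of $z$ to $1$.
Hence, $\rho(V^{n+1})=V^{n}$.
It follows that the inequality is valid on $V^{n+1}$ and strict somewhere.
Also, its tight sets $S\subseteq V^{n}$ and $\hat{S}\subseteq V^{n+1}$ satisfy $\rho(\hat{S})=S$.

Fix one point of $S$.
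All of its extensions lie in $\hat{S}$, so their differences lie in $L(\hat{S})\cap\ker\rho$.
For $i\in[n]$, moving $n+1$ from just before $i$ to just after $i$ in the first order changes only $x_{i,n+1}$ and $x_{n+1,i}$.
Together with the same moves in the second order, this gives $2n$ differences.
If $n+1$ is first in one order and last in the other, then each of the $2n$ new entries of $z$ can be changed on its own, which gives $2n$ more.
These $4n$ vectors are non-zero and have disjoint supports.
Therefore, by~\eqref{eq:rank} and Proposition~\ref{prop:lop},
\[
\dim\hat{S}\geq\dim S+4n = 2n(n+1)-1 = \dim Q^{n+1}_{\textrm{LO}}-1.\qedhere
\]
\end{proof}

\section{The Diameter Polytope of the Symmetric TSP}\label{sec:tsp}
The feasible solutions of the \emph{symmetric traveling salesman problem} are the edge incidence vectors of the tours, i.e., Hamiltonian cycles, of the complete graph $K_{n}$.
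Their convex hull $P^{n}_{\textrm{TS}}$ has dimension $\binom{n}{2}-n$ by~\cite{Maurras1975}.
Let $Q^{n}_{\textrm{TS}}$ be the corresponding diameter polytope.
For $n\geq 4$, every edge lies in some tour and is avoided by another, so Theorems~\ref{thm:dim}--\ref{thm:zfacets} give the following result.

\begin{proposition}\label{prop:tsp}
Let $n\geq 4$.
Then, $Q^{n}_{\textrm{TS}}$ has dimension $(3n^{2}-7n)/2$.
Each facet inequality of $P^{n}_{\textrm{TS}}$, written in $x$ or in $y$, defines a facet of $Q^{n}_{\textrm{TS}}$.
So do $z_{ij}\leq 1$, $z_{ij}\geq 0$, and $x_{ij}+y_{ij}-z_{ij}\leq 1$, for every edge $ij$ of $K_{n}$.
\end{proposition}

In~\cite{Cameron2020}, this is proved for $n\geq 5$, with Dirac's theorem supplying edge-disjoint tours when $n>5$.
The graph $K_{4}$ has no two edge-disjoint tours, and in that case the dimension was checked by computer.
Neither step is needed here.

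\section{Conclusion}
The diameter polytope of every feasible binary program inherits the facets of the polytope of that program (Theorem~\ref{thm:inherit}).
This fact, the dimension formula (Theorem~\ref{thm:dim}), and the facets given by the constraints on $z$ (Theorem~\ref{thm:zfacets}) are all instances of the count in Lemma~\ref{lem:count}.
The same rank--nullity identity, applied to a different projection, gives the lifting theorem for the linear ordering problem (Theorem~\ref{thm:lift}).

Each inequality in Section~\ref{subsec:facets} involves at most one entry of $z$.
A natural next step is to study the facets that involve several entries, which may depend on how the feasible solutions of the particular problem overlap.

\end{document}
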